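\documentclass[letterpaper,10pt]{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem*{statement}{Statement $\mathsf{T}(\alpha)$}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tv}[1]{\lVert #1\rVert_{2\to1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Convergence Proof for Performative Reinforcement Learning with Linear MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
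\maketitle

\begin{abstract}
In \emph{performative reinforcement learning}, rewards and transitions react to the learner's policy. The main theorem of \citet{MR24} states that, in a linear Markov decision process, regularized retraining converges at a linear rate to a \emph{performatively stable} solution. Their argument uses an explicit dual program, perturbation of pseudoinverses, and a two-step recurrence. We give a short proof that subtracts two Bellman equations and completes a square. One constant of the theorem, $\alpha$, has to be corrected: we exhibit an instance that meets the printed hypotheses and on which retraining oscillates forever. We prove the theorem, with half as many iterations, for every $\alpha$ above an explicit threshold, and show that this threshold cannot be divided by $100$. The printed value of $\alpha$ meets the threshold in the authors' tabular instantiation, and in all normalized linear MDPs with $D$ features and at least $D^2$ states.
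\end{abstract}

\section{Introduction}
A policy that serves people changes how they behave, and so changes the environment for which it was trained. The usual remedy is to train again. \citet{MTR23} modeled this loop as \emph{performative reinforcement learning}, and asked when it settles at a policy that is optimal for the environment it creates. \citet{MR24} took the question to linear Markov decision processes (MDPs). Their Theorem~1 asserts last-iterate convergence of regularized retraining, and their approximation and finite-sample results are built on it.

Two things make such a theorem harder than its counterpart in supervised learning. The feasible set moves with the transition kernel, and the objective is strongly concave only in the feature expectations. \citet{MR24} respond by computing the dual program and following a combination of its solutions from one round to the next. This leads to the following question.
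\begin{quote}
Does convergence already follow from the Bellman equation, and which constants does it require?
\end{quote}
We answer it as follows.
\begin{enumerate}
\item We bound the movement of the regularized optimum under a change of environment by a half-page argument (Lemma~\ref{lem:main}). This gives a one-step contraction (Theorem~\ref{thm:main}). No matrix is inverted and no singular value is estimated.
\item We recover the theorem of \citet{MR24} whenever its constant $\alpha$ is at least a threshold $\alpha_\star$. In the two settings named in the abstract, this is the theorem exactly as printed (Corollary~\ref{cor:source}).
\item We do not prove the printed statement in all cases, because it is false. Theorem~\ref{thm:lower} gives a counterexample, and shows that the statement also fails with $\alpha=\alpha_\star/100$.
\end{enumerate}

\subsection{Related Work}
\textbf{Performative Prediction}. The plan of showing that retraining contracts, by comparing optimality conditions in two environments, is due to \citet{PZMH20}. \citet{WLPZJ23} allow the right-hand side of linear constraints to depend on the decision. In our problem the constraint matrix moves.

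\textbf{Performative Reinforcement Learning}. The closest work is \citet{MR24}, which contains the only earlier argument we know for linear MDPs. The model, the algorithm and the assumptions below are theirs. The tabular analysis of \citet{MTR23} goes through strong convexity of the dual, and \citet{RTMR24} extend it to environments that adjust gradually. Other recent papers pursue different solution concepts, namely performative optimality \citep{CH25} and stability of mixtures of policies \citep{M26}.

\textbf{Sensitivity Analysis and Convex MDPs}. Our ingredients are classical. Pairing two sets of optimality conditions is a standard way to study perturbed quadratic programs; see \citet{Daniel73} and \citet{Hager79} for Lipschitz bounds of this kind. Treating the gradient of a concave objective as a reward is a basic device for convex MDPs \citep{HKSV19,ZODS21}. The inequality in Lemma~\ref{lem:valid} is a form of the simulation lemma \citep{KS02}. Our contribution is to combine them so that a single vector controls the change of both the value function and the optimum.

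\section{Model}
There are $S$ states and $A$ actions, both finite, a discount factor $\gamma\in(0,1)$, and a starting distribution $\rho$. For $d\in\R^{SA}$ we write $(Bd)(s)=\sum_a d(s,a)$. A vector $d\ge0$ defines the policy $\pi_d(a|s)=d(s,a)/(Bd)(s)$, taken to be uniform where $(Bd)(s)=0$.

\textbf{Linear Markov Decision Process}. The rows of $\Phi\in\R^{SA\times D}$ are the features $\phi(s,a)$. Parameters $\theta\in\R^D$ and $\mu\in\R^{S\times D}$ specify the reward $\Phi\theta$ and the transition matrix $P=\mu\Phi^\top$, whose columns are probability distributions \citep{JYWJ20}. The occupancy measures of this MDP form the polytope
\[
\calC(\mu)=\{d\ge0:\ Bd=\rho+\gamma\mu\Phi^\top d\},
\]
and each of them has $\norm d_1=1/(1-\gamma)$. We use the following textbook facts \citep[Chapter~6]{Puterman94}. For any reward vector $f\in\R^{SA}$, the optimal value function $h$ and the vector $Q=f+\gamma P^\top h$ satisfy
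\begin{equation}\label{eq:bellman}
h(s)=\max_aQ(s,a),\qquad \norm h_\infty\le\frac{\norm f_\infty}{1-\gamma},\qquad \max_{d\in\calC(\mu)}\ip fd=\ip\rho h .
\end{equation}

\textbf{Performativity}. Deploying $\pi_d$ produces a linear MDP with parameters $(\theta_d,\mu_d)$, where $\norm{\theta_d}_2\le\sqrt D$ and $\norm{\mu_d^\top\mathbf 1}_2\le\sqrt D$. Here $d$ ranges over the occupancy measures of all transition kernels with starting distribution $\rho$, that is, over
\[
\calD=\{d\ge0:\ Bd\ge\rho,\ \norm d_1=1/(1-\gamma)\}.
\]
Our convergence proof works equally for any compact convex set $\calD$ of nonnegative vectors of this mass that contains $\calC(\mu_d)$ for each $d\in\calD$.

\textbf{Notation}. Let $L=\max_{s,a}\norm{\phi(s,a)}_2$ and $H=L/(1-\gamma)$. Let $R\le L\sqrt D$ be a bound on $\norm{\Phi\theta_d}_\infty$ for all $d$; the value $L\sqrt D$ always works. For all $z\in\R^D$, $u\in\R^{SA}$ and $d\in\calD$,
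\begin{equation}\label{eq:features}
\norm{\Phi z}_\infty\le L\norm z_2,\qquad \norm{\Phi^\top u}_2\le L\norm u_1,\qquad \norm{\Phi^\top d}_2\le H.
\end{equation}
For $E\in\R^{S\times D}$, we write $\norm E_2$ for the spectral norm and $\tv E=\max_{\norm z_2\le1}\norm{Ez}_1$. Thus $\tv E\le\sqrt S\norm E_2$ and $\norm{E^\top h}_2\le\tv E\norm h_\infty$.

\section{Repeated Retraining}
Fix $\lambda>0$. For $d\in\calD$, let $\Opt(d)$ be the set of solutions of
\begin{equation}\label{eq:program}
\max_{u\in\calC(\mu)}\ \ip{\theta}{\Phi^\top u}-\frac\lambda2\norm{\Phi^\top u}_2^2
\end{equation}
with $(\theta,\mu)=(\theta_d,\mu_d)$. \emph{Repeated retraining} starts at any $d_0\in\calD$ and picks any $d_t\in\Opt(d_{t-1})$ for $t=1,2,\dots$

\begin{definition}
A measure $d\in\calD$ is \emph{valid} if $d\in\calC(\mu_d)$, and \emph{performatively stable} if $d\in\Opt(d)$.
\end{definition}

The three assumptions of \citet{MR24} are the following.

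\begin{assumption}\label{asn:policy}
If $\pi_d=\pi_{d'}$, then $(\theta_d,\mu_d)=(\theta_{d'},\mu_{d'})$.
\end{assumption}
\begin{assumption}\label{asn:lip}
For all $d,d'\in\calD$, $\norm{\theta_d-\theta_{d'}}_2\le\varepsilon_\theta\norm{d-d'}_2$ and $\norm{\mu_d-\mu_{d'}}_2\le\varepsilon_\mu\norm{d-d'}_2$.
\end{assumption}
\begin{assumption}\label{asn:features}
$\Phi$ has full column rank and $\norm\Phi_2^2\le\calM$. There is $\kappa>0$ such that $\norm{\Phi^\top(d-d')}_2\ge\sqrt\kappa\norm{d-d'}_2$ for all valid $d,d'$.
\end{assumption}

Since the constant $\alpha$ is at issue, we state their theorem with $\alpha$ as a parameter.

\begin{statement}
Under Assumptions~\ref{asn:policy}--\ref{asn:features}, let
\begin{equation}\label{eq:hyp}
\varepsilon_\mu<\frac{2\sqrt\kappa}{25\gamma\alpha^2}\qquad\text{and}\qquad
\lambda>\frac{25(\varepsilon_\theta+\alpha\gamma\sqrt D\varepsilon_\mu)}{8\sqrt\kappa}.
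\end{equation}
Then there is a stable $d_S$ with $\norm{d_t-d_S}_2\le\delta$ for all $\delta>0$ and all rounds $t\ge\ln\big(\frac2{\delta(1-\gamma)}\big)/\ln(1/r)$, where
\[
r=\frac54\sqrt{\frac{\varepsilon_\theta+\alpha\gamma\sqrt D\varepsilon_\mu}{\lambda\sqrt\kappa}+\frac{4\gamma\varepsilon_\mu\alpha^2}{\sqrt\kappa}}<1 .
\]
\end{statement}

Theorem~1 of \citet{MR24} is $\T(\alpha_0)$, and our threshold is $\alpha_\star$, where
\[
\alpha_0=\frac{\sqrt{\calM/A}}{1-\gamma},\qquad
\alpha_\star=\frac{\max\{R\sqrt{S/D},\ LS^{1/4}\}}{1-\gamma}.
\]
Our main bound is most naturally expressed through a constant $\eta$ such that $\tv{\mu_d-\mu_{d'}}\le\eta\norm{d-d'}_2$ on $\calD$. By Assumption~\ref{asn:lip}, one can always take $\eta=\sqrt S\varepsilon_\mu$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asn:policy}--\ref{asn:features}, let
\[
\beta:=\frac1{\lambda\sqrt\kappa}\Big(\varepsilon_\theta+\frac{\gamma R\eta}{1-\gamma}\Big)+\frac{4\gamma H^2\eta}{\sqrt\kappa}<1 .
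\]
Then there is a unique stable measure $d_S$, and every run of repeated retraining satisfies
\[
\norm{d_t-d_S}_2\le\frac{3\beta^t}{1-\gamma}\qquad\text{for all }t\ge1 .
\]
\end{theorem}

Appendix~\ref{app:main} contains the complete proof. The idea is that a solution of \eqref{eq:program}, with feature vector $\nu$, is optimal in an ordinary MDP with reward $\Phi(\theta-\lambda\nu)$. When we subtract the Bellman equations of two such MDPs, all the differences collect in one vector $z\in\R^D$. The value functions differ by at most $H\norm z_2$. Since both solutions use only greedy actions, this gives $\ip z{\nu-\nu'}\ge-c\norm z_2$, with $c$ proportional to the change in transitions. Completing a square removes $z$ and leaves a Lipschitz bound on $\nu-\nu'$.

Up to sign, our value function and Bellman slack are the multipliers $h$ and $g$ of \citet{MR24}. The saving comes from never solving for them. This removes the explicit dual program, the two lemmas bounding a pseudoinverse and a minimum-norm dual solution, and the appeal to matrix perturbation theory.

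\begin{corollary}\label{cor:source}
$\T(\alpha)$ holds for every $\alpha\ge\alpha_\star$, even with the number of rounds halved. In particular, the printed statement $\T(\alpha_0)$ holds in each of these cases:
\begin{enumerate}
\item[(a)] $\calM\ge SAL^2$;
\item[(b)] $L\le1$, $R\le1$ and $S\ge D^2$, for any $\calM$ allowed by Assumption~\ref{asn:features}.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\eta=\sqrt S\varepsilon_\mu$. If $\alpha\ge\alpha_\star$, then $R\eta/(1-\gamma)\le\alpha\sqrt D\varepsilon_\mu$ and $H^2\eta\le\alpha^2\varepsilon_\mu$, so $\beta\le\frac{16}{25}r^2$. By \eqref{eq:hyp}, each term under the root in $r$ is less than $\frac8{25}$, so $r<1$. Theorem~\ref{thm:main} now gives $\norm{d_t-d_S}_2\le2r^{2t}/(1-\gamma)$, which proves the first claim.

In case (a), $\alpha_0\ge L\sqrt S/(1-\gamma)\ge\alpha_\star$. In case (b), the identity $\Phi\mu_d^\top\mathbf1=\mathbf1\in\R^{SA}$ gives $SA\le\calM D$. Hence $(1-\gamma)\alpha_0\ge\sqrt{S/D}\ge S^{1/4}$, and again $\alpha_0\ge\alpha_\star$.
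\end{proof}

The choice $\calM=SAL^2$ is allowed in every instance, since it bounds the trace of $\Phi^\top\Phi$. For tabular MDPs it is the value $\calM=SA$ that \citet{MR24} use. Case (b) is the normalization of \citet{JYWJ20} with a large state space. Assumption~\ref{asn:features} is demanding in that case, because it asks $D$ numbers to determine a valid measure.

\subsection{Necessity of the Threshold}
The next theorem shows that a lower bound on $\alpha$ is needed, and that neither term of $\alpha_\star$ can be reduced by more than a constant factor in general.

\begin{theorem}\label{thm:lower}
Let $n\ge3$, $S=2n+3$, $A=2$, $\gamma=9/10$ and $\Phi=I$, so that $D=2S$ and we may take $L=\kappa=\calM=1$.
\begin{enumerate}
\item[(a)] For $n=10^6$, there is an instance with zero rewards that meets the hypotheses of $\T(\alpha_0)$ for every $\lambda>0$, and on which a run of repeated retraining does not converge.
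\item[(b)] For every $n\ge3$ and $0\le R\le\sqrt n$, there is an instance with rewards bounded by $R$ on which $\T(\alpha_\star/100)$ fails.
\end{enumerate}
\end{theorem}

The construction, given in Appendix~\ref{app:lower}, spreads a change of transitions over $2n$ states, where its Euclidean norm is small. One step later the dynamics collect it in two states. The same effect invalidates the bound $\sigma_{\min}(B^\top-\gamma P^\top)\ge\sqrt A(1-\gamma)$, from which Lemma~3 of \citet{MR24} obtains $\alpha_0$. Part (a) also contradicts Theorem~1 in the arXiv version of \citet{MTR23}, which asks only that $\lambda$ be large relative to the sensitivities.

\section{Conclusion}
Convergence of regularized retraining in linear MDPs follows from one comparison of Bellman equations. The comparison also determines, up to a constant factor in the worst case, how large $\alpha$ must be. We have not re-examined the approximation and finite-sample theorems of \citet{MR24}. They rely on the convergence theorem, so their constants should be revisited as well.

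\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
The substance is in Lemma~\ref{lem:main} below. If Assumption~\ref{asn:features} is applied directly to $d_t$ and $d_S$, as it is in the proof of \citet{MR24}, that lemma gives $\norm{d_t-d_S}_2\le\beta\norm{d_{t-1}-d_S}_2$ at once. The iterates need not be valid, however. Lemma~\ref{lem:valid} lets us use the assumption only as stated.

\begin{proof}
\textbf{Existence.} A correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if its values are nonempty and convex and its graph is closed \citep{Kakutani41}. The values of $\Opt$ are nonempty and convex. Suppose $d^k\to d$ and $u^k\to u$, with $u^k\in\Opt(d^k)$. Then $u\in\calC(\mu_d)$ by continuity. By Lemma~\ref{lem:main}, $\Phi^\top u=\Phi^\top u'$ for any $u'\in\Opt(d)$, so $u\in\Opt(d)$. Hence a stable $d_S$ exists, and it is valid by definition.

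\textbf{Contraction.} Let $\bar d_t$ be the valid measure that Lemma~\ref{lem:valid} assigns to $d_t$. Put
\[
e_t=\norm{\bar d_t-d_S}_2,\qquad b=\gamma H^2\eta/\sqrt\kappa\le\beta/4 .
\]
Since $d_t$ and $\bar d_t$ induce the same parameters, we have $\norm{\theta_{d_t}-\theta_{d_S}}_2\le\varepsilon_\theta e_t$ and $\tv{\mu_{d_t}-\mu_{d_S}}\le\eta e_t$. For $t\ge1$, Lemmas~\ref{lem:main} and~\ref{lem:valid} therefore give, respectively,
\begin{equation}\label{eq:two}
\norm{\Phi^\top(d_t-d_S)}_2\le\sqrt\kappa(\beta-2b)e_{t-1},\qquad
L\norm{d_t-\bar d_t}_1\le\sqrt\kappa\,b\,(e_{t-1}+e_t).
\end{equation}
By Assumption~\ref{asn:features} and \eqref{eq:features}, $\sqrt\kappa e_t$ is at most the sum of the two left-hand sides. Thus $(1-b)e_t\le(\beta-b)e_{t-1}$, and $e_t\le\beta e_{t-1}$ follows because $\beta<1$.

We have $e_0\le2/(1-\gamma)$, and also $\sqrt\kappa e_0\le2L/(1-\gamma)$ by Assumption~\ref{asn:features} and \eqref{eq:features}. Using the second part of \eqref{eq:two} again,
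\[
\norm{d_t-d_S}_2\le e_t+\norm{d_t-\bar d_t}_1\le\frac{2\beta^t+4b\beta^{t-1}}{1-\gamma}\le\frac{3\beta^t}{1-\gamma}.
\]
Any stable measure gives a constant run, and so equals $d_S$.
\end{proof}

\begin{lemma}\label{lem:main}
Let $d$ and $d'$ solve \eqref{eq:program} for two induced parameter pairs $(\theta,\mu)$ and $(\theta',\mu')$. Then
\[
\norm{\Phi^\top(d-d')}_2\le\frac{\norm{\theta-\theta'}_2}\lambda+\Big(\frac{\gamma R}{\lambda(1-\gamma)}+2\gamma H^2\Big)\tv{\mu-\mu'} .
\]
\end{lemma}
\begin{proof}
Write $\nu=\Phi^\top d$ and $P=\mu\Phi^\top$. By first-order optimality, $d$ maximizes $\ip f\cdot$ over $\calC(\mu)$ for the reward $f=\Phi(\theta-\lambda\nu)$. Take $h$ and $Q$ from \eqref{eq:bellman}, and let $g=B^\top h-Q$. Then
\[
g\ge0,\qquad \ip gd=\ip\rho h-\ip fd=0,\qquad \norm h_\infty\le\frac R{1-\gamma}+\lambda H^2 .
\]
Define $\nu',h',Q',g'$ in the same way from the primed problem, and set
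\[
E=\mu-\mu',\qquad c=\gamma H^2\tv E,\qquad w=\theta-\theta'+\gamma E^\top h',\qquad z=w-\lambda(\nu-\nu').
\]
Subtracting the definitions of $Q$ and $Q'$ gives
\begin{equation}\label{eq:diff}
Q-Q'=\Phi z+\gamma P^\top(h-h').
\end{equation}
Hence $\norm{h-h'}_\infty\le\norm{Q-Q'}_\infty\le L\norm z_2+\gamma\norm{h-h'}_\infty$, so that $\norm{h-h'}_\infty\le H\norm z_2$.

Next, $\ip{g-g'}{d-d'}=-\ip g{d'}-\ip{g'}d\le0$. By \eqref{eq:diff}, $g-g'=(B-\gamma P)^\top(h-h')-\Phi z$, and the flow constraints give $(B-\gamma P)(d-d')=\gamma E\nu'$. Since $\norm{E\nu'}_1\le H\tv E$, we obtain
\[
\ip z{\nu-\nu'}\ \ge\ \gamma\ip{h-h'}{E\nu'}\ \ge\ -c\norm z_2 .
\]
Now expand $w=z+\lambda(\nu-\nu')$ and complete the square:
\[
\norm w_2^2\ \ge\ \norm z_2^2-2\lambda c\norm z_2+\lambda^2\norm{\nu-\nu'}_2^2\ \ge\ \lambda^2\big(\norm{\nu-\nu'}_2^2-c^2\big).
\]
Thus $\norm{\nu-\nu'}_2\le\norm w_2/\lambda+c$. Finally, the bound on $\norm{h'}_\infty$ gives
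$\norm w_2\le\norm{\theta-\theta'}_2+\frac{\gamma R}{1-\gamma}\tv E+\lambda c$.
\end{proof}

\begin{lemma}\label{lem:valid}
For $d\in\calD$, let $\bar d\in\calC(\mu_d)$ be the occupancy measure of $\pi_d$ under $\mu_d$. Then $(\theta_{\bar d},\mu_{\bar d})=(\theta_d,\mu_d)$, so $\bar d$ is valid. If $d\in\calC(\mu)$, then $L\norm{d-\bar d}_1\le\gamma H^2\tv{\mu-\mu_d}$.
\end{lemma}
\begin{proof}
Both $d$ and $\bar d$ divide the mass of each state according to $\pi_d$. For $0<\tau\le1$, the mixture $\tau d+(1-\tau)\bar d$ does so too, and it vanishes only at states where $d$ vanishes. Its policy is therefore $\pi_d$, and by Assumption~\ref{asn:policy} its parameters are $(\theta_d,\mu_d)$. Letting $\tau\to0$ proves the first claim, by Assumption~\ref{asn:lip}. The second follows by rearranging
\begin{align*}
\norm{d-\bar d}_1=\norm{Bd-B\bar d}_1&=\gamma\norm{(\mu-\mu_d)\Phi^\top d+\mu_d\Phi^\top(d-\bar d)}_1\\
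&\le\gamma H\tv{\mu-\mu_d}+\gamma\norm{d-\bar d}_1 .\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
\textbf{The MDPs.} There is a starting state $o$ with $\rho(o)=1$. For each sign $\sigma=\pm1$ there are $n$ middle states $(\sigma,i)$ and one absorbing state $\sigma$. The actions are $a=\pm1$. Given $p,q$ with $|p|+|q|\le1$, action $a$ moves from $o$ to $(\sigma,i)$ with probability
\[
\frac{1+\sigma(p+qa)}{2n}.
\]
Both actions move from $(\sigma,i)$ to $\sigma$. The reward is $\sigma v$ at the absorbing state $\sigma$ and zero elsewhere, where $0\le v\le\sqrt n$ is fixed. Since $\Phi=I$, we have $\norm\theta_2=2v\le\sqrt D$ and $\norm{\mu^\top\mathbf1}_2=\sqrt D$, and Assumption~\ref{asn:features} holds.

\textbf{Sensitivity.} We will let $(p,q)$ depend on $d$ only through $x(d)=\pi_d(+1|o)-\pi_d(-1|o)$. Then Assumption~\ref{asn:policy} holds and $\varepsilon_\theta=0$. Writing $d_\pm=d(o,\pm1)$, we have $x=(d_+-d_-)/(d_++d_-)$, with $d_++d_-\ge1$ on the convex set $\calD$. The gradient of $x$ has norm $2(d_+^2+d_-^2)^{1/2}/(d_++d_-)^2\le2$, so $x$ is $2$-Lipschitz. A change of $(p,q)$ changes $\mu$ by a matrix of rank at most one, whose spectral and Frobenius norms both equal
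\begin{equation}\label{eq:rankone}
\norm{(p-p',\,q-q')}_2/\sqrt n .
\end{equation}
For these instances the conditions \eqref{eq:hyp} read
\begin{equation}\label{eq:hyp2}
\alpha^2\varepsilon_\mu<\tfrac4{45},\qquad \lambda>\tfrac{45}{16}\,\alpha\sqrt{2S}\,\varepsilon_\mu .
\end{equation}

\textbf{One round.} Away from $o$ the two actions are identical, so the unique solution $u$ of \eqref{eq:program} uses them equally. It is thus determined by $y=x(u)\in[-1,1]$. Put $m=p+qy$ and $G=\gamma^2/(1-\gamma)=8.1$. Then $u(o,a)=(1+ay)/2$, the state $(\sigma,i)$ has mass $\gamma(1+\sigma m)/(2n)$, and the state $\sigma$ has mass $G(1+\sigma m)/2$. The objective equals
\[
Gvm-\frac\lambda4\big(1+y^2+k(1+m^2)\big),\qquad k=\frac{\gamma^2}{2n}+\frac{G^2}2\in(32,33).
\]
Its maximizer $y$ is the point of $[-1,1]$ nearest to
\begin{equation}\label{eq:response}
\frac{q\,(2Gv/\lambda-kp)}{1+kq^2}.
\end{equation}

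\textbf{First instance.} Take $v=0$, $q=1/4$ and $p=(1/4+4/k)\,x(d)$. The coefficient of $x(d)$ is less than $1/2$, so $|p|+|q|\le1$, and \eqref{eq:rankone} allows $\varepsilon_\mu=1/\sqrt n$. The expression \eqref{eq:response} equals $-x(d)$. Hence $x(d_t)=(-1)^tx(d_0)$, and no run with $x(d_0)\ne0$ converges. Yet \eqref{eq:hyp2} holds for every $\lambda>0$ as soon as $\alpha^2<4\sqrt n/45$. Since $\alpha_0^2=50<4000/45$, this proves (a).

\textbf{Second instance.} For $0<R\le\sqrt n$, take $v=R$, $p=0$, $q=-x(d)/\sqrt n$ and $\lambda=R/\sqrt n$. Now \eqref{eq:rankone} allows $\varepsilon_\mu=2/n$. When $x(d)=\pm1$, the expression \eqref{eq:response} equals $\mp16.2/(1+k/n)$, which exceeds $1$ in absolute value. So a run with $x(d_0)=1$ has $x(d_t)=(-1)^t$. Yet \eqref{eq:hyp2} holds whenever $\alpha\le R/14$. Indeed, $\alpha^2\varepsilon_\mu\le1/98$, and $S\le3n$ gives
\[
\tfrac{45}{16}\,\alpha\sqrt{2S}\,\varepsilon_\mu\le\frac{45\sqrt6}8\cdot\frac\alpha{\sqrt n}<\frac{14\alpha}{\sqrt n}\le\lambda .
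\]

For (b), let $\alpha=\alpha_\star/100=\max\{R/\sqrt{200},\ S^{1/4}/10\}$. If the first term attains the maximum, then $\alpha\le R/14$ and the second instance applies. Otherwise $\alpha^2\le\sqrt{3n}/100<4\sqrt n/45$, and the first instance applies.
\end{proof}

\textbf{Enlarging the domain.} One could instead impose Assumptions~\ref{asn:policy} and~\ref{asn:lip} on all nonnegative vectors of mass $1/(1-\gamma)$, whether or not they are occupancy measures. Then $\T(\alpha_0)$ is true, but only because the transitions can no longer react. To see this, let $d^s$ put all its mass on the state $s$, divided according to $\pi_d(\cdot|s)$. The mixture argument of Lemma~\ref{lem:valid} gives $\mu_d=\mu_{d^s}$, so $\mu_d$ is a function of $\pi_d(\cdot|s)$ alone. If $S\ge2$, applying this at two different states shows that $\mu_d$ is constant. If $S=1$, the equation $\Phi\mu_d^\top=\mathbf1$ determines $\mu_d$. In both cases Theorem~\ref{thm:main} applies with $\eta=0$, so $\beta\le\frac{16}{25}r^2$, and $\T(\alpha_0)$ follows as in Corollary~\ref{cor:source}.

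\end{document}
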